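# A Short Proof of the Approximation Ratio of Robust Node Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of choosing $k$ initial nodes in a social network when up to $m<k$ of them may fail. Under the independent cascade model with decaying edge probabilities, Ding's main theorem gives the Robust Node Selection (RNS) algorithm the approximation ratio $(1-1/e)/(k-m)$. Influence here means the expected number of nodes active within $t$ steps, as in Ding's proof. We give a shorter, self-contained proof that yields the better ratio $1/(k-m)$. It compares both the output and the optimum with one number, the influence of the $(m+1)$-th selected node. It uses neither submodularity nor the analysis of the greedy algorithm. Two examples show that the new ratio is tight when $k\le 2m+1$ and $t\ge1$, and that even the original ratio fails if the expectation is replaced by Ding's numerical estimate of it.

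## 1 Introduction

Influence maximization asks for a few members of a social network from whom a message will spread widely [Kempe et al. (2015)]. Since some of these members may not cooperate, it is natural to judge a seed by its influence after the worst removal of at most $m$ nodes. [Ding (2020)] studies this objective for a cascade that weakens over time. Theorem 2 of that paper states that RNS has ratio $(1-1/e)/(k-m)$. The same algorithm appears for monotone submodular functions in [Tzoumas et al. (2017)], and for such functions the ratio is contained in Theorem 1 of [Tzoumas et al. (2018)].

These analyses go through the guarantee for the greedy algorithm. Ding's proof has four steps: (1) *Submodularity*: the influence function has diminishing returns. (2) *Greedy guarantee*: by the theorem of [Nemhauser et al. (1978)], the second phase of RNS approximates an auxiliary problem without failures. (3) *Comparison of optima*: the auxiliary optimum is at least the robust optimum. (4) *Case analysis*: the surviving nodes are compared with the greedy set, according to which nodes were removed.

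Our observation is that the first choice of the greedy phase is still a choice by individual influence. RNS therefore selects the $m+1$ individually best nodes, and one of them always survives. This removes the greedy guarantee, the auxiliary problem and the case analysis, and a union bound takes the place of submodularity. The factor $1-1/e$ disappears as well.

The closest earlier idea is in [Orlin et al. (2016), Section 2.2], who remark without proof that a different algorithm, which takes the $k$ individually best elements, has ratio $1/(k-m)$. We show that the first $m+1$ of these elements suffice, so that the bound holds for RNS. The removal that we apply to the optimal seed is the one in their Lemma 2 and in Ding's Lemma 3. Bounding the influence by a single survivor is one case of Ding's Lemma 4. The $(m+1)$-th largest individual value is also used to set thresholds in [Kazemi et al. (2018)]. Finally, our coupling of cascades is the live-edge method of [Kempe et al. (2015)], as adapted to decaying probabilities by [Ohsaka et al. (2016)]. None of these results is assumed below.

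## 2 Problem Formulation

Let $G(V,E)$ be a finite directed graph with a probability $p(e)$ on each edge. Fix integers $0\le m<k\le |V|$ and a coefficient $\delta\in[0,1]$. The diffusion model is that of [Ding (2020)], except that we also allow $\delta=1$.

**Assumption 1** (Independent Cascade). *The nodes of the seed become active at step $0$, and active nodes stay active. A node that becomes active at step $r-1$ makes one attempt along each outgoing edge at step $r$, and none afterwards. Attempts succeed independently, and a successful attempt activates the head of the edge.*

**Assumption 2** (Decay). *An attempt along $e$ at step $r$ succeeds with probability $\delta^{r-1}p(e)$, where $\delta^0=1$.*

Let $A_r(\mathcal X)$ be the set of nodes active after step $r$ when the seed is $\mathcal X$, so that $A_0(\mathcal X)=\mathcal X$. For a fixed horizon $t\in\{0,1,\dots,\infty\}$, define

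$$\hat F(\mathcal X)=\mathbb E\,|A_t(\mathcal X)|.$$

This is the function in Ding's proof (Appendix A there, after equation (7)). For $t=\infty$ it is the full expected influence. We write $\hat F(v)$ for $\hat F(\{v\})$. The problem is

$$\max_{\mathcal S\subseteq V,\ |\mathcal S|\le k}\ \ \min_{\mathcal H\subseteq \mathcal S,\ |\mathcal H|\le m}\hat F(\mathcal S\setminus\mathcal H).\tag{1}$$

We denote an optimal seed by $\mathcal A^*$, and a removal attaining the minimum for $\mathcal S$ by $H^*(\mathcal S)$.

## 3 The Algorithm

In this section, we recall RNS. Ties are broken arbitrarily.

**Algorithm 1** Robust Node Selection (RNS)

1. Start with $\mathcal A_1=\mathcal A_2=\varnothing$.
2. Repeat $m$ times: add to $\mathcal A_1$ a node $v\in V\setminus\mathcal A_1$ maximizing $\hat F(v)$.
3. Repeat $k-m$ times: add to $\mathcal A_2$ a node $v\in V\setminus(\mathcal A_1\cup\mathcal A_2)$ maximizing $\hat F(\mathcal A_2\cup\{v\})$.
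4. Return $\mathcal A=\mathcal A_1\cup\mathcal A_2$.

## 4 Approximation Analysis

In this section, we prove Ding's Theorem 2 with the factor $1-1/e$ removed.

**Theorem 1.** *Under Assumptions 1 and 2, for every horizon $t$ and all $0\le m<k\le|V|$, the output $\mathcal A$ of Algorithm 1 satisfies*

$$\frac{\hat F(\mathcal A\setminus H^*(\mathcal A))}{\hat F(\mathcal A^*\setminus H^*(\mathcal A^*))}\ \ge\ \frac1{k-m}.$$

We need one fact about the diffusion, which is proved in Appendix A.

**Lemma 1.** *For every $\mathcal X\subseteq V$, with an empty maximum read as $0$,*

$$\max_{v\in\mathcal X}\hat F(v)\ \le\ \hat F(\mathcal X)\ \le\ \sum_{v\in\mathcal X}\hat F(v).$$

*Proof of Theorem 1.* Let $a$ be the first node added to $\mathcal A_2$, and put $\tau=\hat F(a)\ge1$. By line 2, every node in $\mathcal A_1$ has influence at least $\tau$. Since $\mathcal A_2$ was empty when $a$ was chosen, every node outside $\mathcal A_1$ has influence at most $\tau$.

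One of the $m+1$ nodes of $\mathcal A_1\cup\{a\}$ survives the removal of $H^*(\mathcal A)$. By Lemma 1,

$$\hat F(\mathcal A\setminus H^*(\mathcal A))\ \ge\ \tau.$$

From $\mathcal A^*$, remove $\min(m,|\mathcal A^*|)$ nodes, taking those in $\mathcal A_1$ first. At most $k-m$ nodes remain, all outside $\mathcal A_1$. The worst removal leaves no more influence than this one, so by Lemma 1,

$$\hat F(\mathcal A^*\setminus H^*(\mathcal A^*))\ \le\ (k-m)\,\tau.\qquad\square$$

The proof uses only Lemma 1 and the first $m+1$ choices. Its two bounds therefore hold for every monotone subadditive function that vanishes on the empty set, however the other $k-m-1$ nodes are chosen.

## 5 Examples

In this section, we examine the limits of Theorem 1. Neither example is needed for its proof.

**Tightness of the Ratio.** Let $k\le2m+1$, $t\ge1$ and $N\ge2$. Take nodes $x_0,\dots,x_m$, each pointing to the same $N$ leaves, and nodes $y_1,\dots,y_k$, each pointing to $N-1$ leaves of its own. All edges have probability $1$.

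Since $\hat F(x_i)=N+1$ and $\hat F(y_j)=N$, the first $m+1$ choices of RNS are the $x_i$. Removing its other $k-m-1\le m$ choices leaves influence $N+m+1$. The seed $\{y_1,\dots,y_k\}$ retains at least $(k-m)N$ after any allowed removal. Hence the ratio is at most $\frac{N+m+1}{(k-m)N}$, which tends to $\frac1{k-m}$ as $N\to\infty$.

**The Meaning of $\hat F$.** Ding also uses the symbol $\hat F$ for the output of an influence estimation method (IEM). This method sets $I_v^0=1$ on the seed and $I_v^0=0$ elsewhere, and sums the quantities

$$I_v^r=\Big(1-\sum_{i<r}I_v^i\Big)\Big(1-\prod_{(u,v)\in E}\big(1-\delta^{r-1}I_u^{r-1}p(u,v)\big)\Big)$$

over all nodes and all steps up to $t$. The recursion treats dependent events as independent, so it need not give the expectation. We show that Ding's theorem is false if $\hat F$ is read as this sum.

Let $k=2$, $m=1$, $t=101$ and, for the moment, $\delta=1$. Take disjoint paths $a_0\to\dots\to a_{101}$ and $b_0\to\dots\to b_{101}$ with all probabilities $1$. Add the edges $(a_0,b_2)$ and $(b_0,a_2)$ with probability $0.1$. Counting step $0$, the nodes $a_0$ and $b_0$ each score $112$, and every other node scores at most $101$. So RNS returns $\{a_0,b_0\}$.

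For this seed and $j\ge2$, induction on $j$ shows that the only nonzero terms at $a_j$ and at $b_j$ are $I^{j-1}=0.1$ and $I^{j}=0.9^{j-1}$. The empty removal, which (1) allows, thus leaves a score below $2(2+10+9)=42$. The seed $\{a_1,b_1\}$ scores at least $101$ after any allowed removal. The ratio is therefore below $42/101<1-1/e$.

If step $0$ is omitted, as in the last line of Ding's Algorithm 2, the output is the same and the ratio is below $40/100$. All scores are continuous in $\delta$, so both failures persist for $\delta$ slightly below $1$.

## 6 Conclusion

For expected influence under Assumptions 1 and 2, RNS has approximation ratio $1/(k-m)$ at every horizon. If $\tau$ is the $(m+1)$-th largest individual influence, then RNS retains at least $\tau$ after its worst removal, while no feasible seed retains more than $(k-m)\tau$ after its own.

## A Proof of the Lemma

*Proof of Lemma 1.* The cascade stops within $|V|$ steps, so we may take $t$ finite. Give each edge $e$ an independent uniform number $U_e\in[0,1]$, and call $e$ *open at step $r$* if $U_e<\delta^{r-1}p(e)$. For all seeds simultaneously, let an attempt succeed exactly when its edge is open at that step. A cascade examines each $U_e$ at most once, so it has the distribution prescribed by Assumptions 1 and 2.

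Every $u\in A_{r-1}(\mathcal X)$ makes its attempts at step $r$ or earlier. Since $\delta\le1$, an edge open at step $r$ is also open at all earlier steps. Therefore

$$A_r(\mathcal X)=A_{r-1}(\mathcal X)\cup\{w:\ (u,w)\text{ is open at step }r\text{ for some }u\in A_{r-1}(\mathcal X)\}.$$

This update preserves unions, and $A_0(\mathcal X)=\mathcal X$. By induction,

$$A_t(\mathcal X)=\bigcup_{v\in\mathcal X}A_t(\{v\}).$$

The size of a union is at least the size of each part and at most the sum of their sizes. Taking expectations gives both inequalities. $\square$
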